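# Logarithm-Free Estimates of the Generalizing Ability for Symmetric Sets of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—After training on $l$ objects, empirical risk minimization over a set of algorithms of VC dimension $d$ can have an error of order $(d/l)\ln(l/d)$ when the optimal order is $d/l$. It is proved that this logarithm is never paid for a choice among algorithms that are symmetric to one another. If the symmetries of the set act transitively, then, with probability $1-\delta$, every empirical risk minimizer has error at most $(3+\sigma)\tau+O_\sigma((d+\ln(1/\delta))/l)$, where $\tau$ is the least error in the set. The factor 3 is exact. The estimate follows from a theorem on arbitrary sets of algorithms: the logarithmic part of overtraining is bounded by the increment of an invariant Lipschitz potential. In particular, every set splits into logarithmically many parts, each of which satisfies the estimates for a transitive set.

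**Keywords**—statistical learning theory, overtraining probability, empirical risk minimization, VC dimension, group of symmetries, group orbit, potential.

## 1. INTRODUCTION

Empirical risk minimization chooses, from a given set, an algorithm with the fewest errors on the learning sample. Suppose the set has VC dimension $d$ and contains an error-free algorithm. The classical theory [1, 2] then bounds the error of the chosen algorithm by a quantity of order $(d/l)\ln(l/d)$, where $l$ is the length of the sample.

The table shows why the logarithm appears. Its rows are $N$ large blocks of objects of equal size, its columns are algorithms, and a unit marks a block on which the algorithm is wrong.

$$\begin{array}{c|ccccc|}
 & a_0 & a_1 & a_2 & \dots & a_N\\
B_1 & 0&1&0&\dots&0\\
B_2 & 0&0&1&\dots&0\\
\dots & \dots&\dots&\dots&\dots&\dots\\
B_N & 0&0&0&\dots&1
\end{array}$$

Here $d=1$. For $N\approx 2l/\ln l$, the learning sample usually misses some block $B_i$. The algorithm $a_i$ then cannot be told from $a_0$, although its error is about $\ln l/(2l)$. This set is highly symmetric, but it has two orbits, and the mistake consists in choosing the wrong orbit.

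We prove that the logarithm can arise in no other way. Let $\nu(a,\mathbb X)$ and $\nu(a,X)$ be the error frequencies of $a$ on the general and learning samples, and let $\nu_*(a)$ be the least general error frequency in the orbit of $a$. For every set of algorithms and every $\sigma\in(0,1]$, with probability at least $1-\delta$, all algorithms satisfy

$$\nu(a,\mathbb X)\le(1+\sigma)\bigl(\nu_*(a)+2\nu(a,X)\bigr)+C_\sigma\frac{d+\ln(1/\delta)}{l}.$$

Nothing is assumed about the group, the number and size of its orbits, or the noise. If there is one orbit and no noise, every empirical risk minimizer has the optimal order of error.

The combinatorial approach gives exact overtraining probabilities for particular model sets [3]. Frei [4] brought symmetry groups and randomized methods into this approach and reduced the overtraining probability to a sum over orbits. That work uses symmetry to compute overtraining. We show that symmetry also limits it.

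Specially designed learning methods are known to avoid the logarithm [5, 6]. In general, they have to leave the given set [7] or use the distribution of objects [8]. For arbitrary empirical risk minimizers, the logarithm has been reduced or removed under bounds on the star number, disagreement coefficient, local entropy, or doubling dimension [9–11]. All these parameters are unbounded already for the transitive sets of VC dimension 1 in Section 3.5.

Three earlier results are closest to ours. Balcan and Long [12] removed the logarithm for all consistent homogeneous halfspaces under isotropic log-concave distributions, using the geometry of halfspaces. The Bayesian estimate of Haussler, Kearns, and Schapire [13] implies that, for a transitive set without noise, a *uniformly chosen* minimizer has *mean* error $O(d/l)$. Li [14] proved that all consistent learners are optimal in the multiclass problem of learning a group element $g$ from pairs $(x,gx)$. There the consistent hypotheses form a coset, a structure that our sets need not have.

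### 1.1. Definitions

We use the setting of [3, 4]; independent samples are treated in Section 3.4. The general sample $\mathbb X$ consists of $L$ objects. An algorithm is identified with the set of objects on which it is wrong, so a set of algorithms is a nonempty family $A\subseteq2^{\mathbb X}$. The learning sample $X$ is a uniformly random subset of size $l\ge1$. The control sample $\bar X$ is its complement, of size $k=L-l\ge1$.

We denote symmetric difference by $\oplus$. For $U,V\subseteq\mathbb X$, put

$$n(U,V)=|U\cap V|,\qquad \nu(U,V)=\frac{n(U,V)}{|V|},\qquad w(U)=\frac lL|U|,\qquad \rho(U,V)=w(U\oplus V).$$

Thus $w(U)=\mathbf E\,n(U,X)$. Changing the correct answers on a set $y$ replaces $A$ by $\{a\oplus y:a\in A\}$.

Throughout, $d\ge1$ is an integer upper bound on the VC dimension of $A$. The same bound holds for every family $\{(a\oplus y)\cap W:a\in A\}$. We use two classical facts about families of VC dimension at most $d$.

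**(S)** Such a family has at most $\sum_{i=0}^d\binom mi$ traces on $m$ points [15].

**(H)** If the symmetric difference of any two distinct members has probability at least $t\in(0,1]$ under some probability measure, then the family has at most $e(d+1)(2e/t)^d$ members [16].

Put $\Phi(u)=(1+u/d)^d$. For $u,v\ge0$ and $0<\eta\le1$,

$$\Phi(u+v)\le\Phi(u)\Phi(v),\qquad \Phi(u)\le\eta^{-d}e^{\eta u}.\tag{1}$$

The second inequality follows from $1+u/d\le(1+\eta u/d)/\eta$.

### 1.2. Learning Methods and Overtraining Probability

A *method of empirical risk minimization* is any rule $\mu$, deterministic or randomized, with $\mu X\in\operatorname{Argmin}_{a\in A}n(a,X)$. This includes the uniform choice among minimizers studied in [4] and the pessimistic method, which takes the minimizer that is worst on $\bar X$. The *overtraining probability* is

$$Q_\mu(\varepsilon,A)=\mathbf P[\nu(\mu X,\bar X)-\nu(\mu X,X)\ge\varepsilon]=\mathbf P[\nu(\mu X,\mathbb X)-\nu(\mu X,X)\ge\varepsilon k/L].\tag{2}$$

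We need the vector form of a comparison due to Hoeffding [17].

**Lemma 1.** *Let $Y$ consist of $l$ independent uniform objects of $\mathbb X$. If $\varphi$ is a convex function of the vector of multiplicities of the objects in a sample, then $\mathbf E\varphi(X)\le\mathbf E\varphi(Y)$. In particular,*

$$\mathbf E\,e^{t\,n(U,X)}\le\exp\bigl((e^t-1)w(U)\bigr).\tag{3}$$

**Proof.** Complete the set of distinct objects of $Y$ to an $l$-element set $X$ uniformly at random. Then $X$ is uniformly distributed. Given $X$, the multiplicities in $Y$ vanish outside $X$ and, by symmetry, have mean 1 on $X$. Jensen's inequality gives the first assertion. The moment generating function of the binomial distribution then gives (3). ∎

## 2. SYMMETRY AND THE POTENTIAL OF A SET OF ALGORITHMS

### 2.1. Group of Isometries

**Definition 1.** An *isometry* is a mapping $gU=\pi(U)\oplus c$, where $\pi$ is a permutation of $\mathbb X$ and $c\subseteq\mathbb X$. The isometries with $gA=A$ form the group $\operatorname{Iso}(A)$. We denote the orbit of $a$ under this group by $\omega(a)$ and put

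$$\nu_*(a)=\inf_{b\in\omega(a)}\nu(b,\mathbb X).$$

The set $A$ is *transitive* if it consists of one orbit.

The group $\operatorname{Sym}(A)$ of [4] is the subgroup with $c=\varnothing$. Changing the correct answers conjugates $\operatorname{Iso}(A)$, so its orbits depend only on the predictions of the algorithms. In coding theory, transitive sets correspond to geometrically uniform codes [18].

**Example.** The Boolean cube and each of its layers are transitive. So is any set whose predictions are the images of one template under a group of permutations, whatever the correct answers are. Algorithms in one orbit can therefore have very different errors.

### 2.2. Two Local Estimates

Fix numbers

$$\lambda>0,\qquad 0<\alpha<\beta\le\frac{1-e^{-\lambda}}2,\qquad \gamma=\beta-\alpha,\qquad \kappa=(40/\gamma)^{4d}.\tag{4}$$

The next two lemmas express the complexity of $A$ inside a fixed region through the weight of that region. The first uses symmetrization with a long auxiliary sample, as in [19].

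**Lemma 2.** *Let $a\in A$, $V\subseteq\mathbb X$, and $U_b=(a\oplus b)\cap V$. Then*

$$\mathbf E\sup_{b\in A}\exp\bigl((\alpha+\beta)w(U_b)-\lambda n(U_b,X)\bigr)\le(2e/\gamma)^d\,\Phi(w(V)).$$

**Proof.** The supremum is convex in the multiplicities. By Lemma 1, we may replace $X$ by an independent sample $Y$, counting objects with multiplicity.

Put $\theta=\alpha+\beta$ and $M=\lceil1/\gamma\rceil$, so that $2\le M\le2/\gamma$. Since $\theta+\gamma=2\beta<1\le\gamma M$, we have

$$\frac{\theta}{M-1}\le\frac{\theta+\gamma}{M}\le\frac{1-e^{-\lambda}}M.\tag{5}$$

Draw an $l\times M$ array $Z$ of independent objects, and form $Y$ by choosing one entry uniformly from each row. The other $l(M-1)$ entries are independent of $Y$, and the mean number of them in a set $U$ is $(M-1)w(U)$. By Jensen's inequality, the required expectation is at most

$$\mathbf E\sup_{b\in A}\exp\Bigl(\frac{\theta}{M-1}n(U_b,Z)-\lambda n(U_b,Y)\Bigr).\tag{6}$$

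Condition on $Z$. The exponential depends on $b$ only through the trace of $U_b$ on $Z$. If this trace has $n_i$ entries in row $i$, then

$$\mathbf E\bigl[e^{-\lambda n(U_b,Y)}\mid Z\bigr]=\prod_{i=1}^l\Bigl(1-(1-e^{-\lambda})\frac{n_i}M\Bigr)\le\exp\Bigl(-\frac{1-e^{-\lambda}}M\,n(U_b,Z)\Bigr).$$

By (5), each trace contributes at most 1 to the conditional mean in (6).

Let $m$ be the number of entries of $Z$ in $V$. It is binomial with mean $u=Mw(V)$, so $\mathbf E\binom mi\le u^i/i!$. By (S), expression (6) is at most

$$\sum_{i=0}^d\frac{u^i}{i!}\le\Bigl(1+\frac ud\Bigr)^d\sum_{i=0}^d\frac{d^i}{i!}\le(eM)^d\,\Phi(w(V)).\qquad∎$$

**Lemma 3.** *For $a\in A$ and $W\subseteq\mathbb X$, there is a family $\mathcal V$ of at most $30^d\Phi(w(W))$ subsets of $W$ such that every set $(a\oplus b)\cap W$, $b\in A$, is within $\rho$-distance $d$ of a member of $\mathcal V$.*

**Proof.** If $w(W)\le d$, take $\mathcal V=\{\varnothing\}$. Otherwise, take a maximal family of sets $(a\oplus b)\cap W$ with pairwise distances greater than $d$. Apply (H) to the measure $w/w(W)$ on $W$ with $t=d/w(W)$, and use $e(d+1)\le(2e)^d$ and $4e^2<30$. ∎

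### 2.3. The Retraining Operator

For a bounded function $f:A\to[0,\infty)$, put

$$(Rf)(a)=\sup_{y\subseteq\mathbb X}\ e^{-\beta\rho(a,y)}\ \mathbf E\sup_{b\in A}\ e^{\alpha\rho(y,b)-\lambda n(y\oplus b,X)}f(b).\tag{7}$$

This describes one round of a game. An adversary standing at $a$ declares the predictions of $y$ to be correct and pays $\beta\rho(a,y)$. A learning sample is then drawn. The adversary moves to an algorithm $b$, gaining from its general error and paying for its training error. The powers of $R$ describe repeated rounds with fresh samples.

We call an operator *sublinear* if it is monotone, positively homogeneous, and subadditive. The operator $R$ and its powers are sublinear. Also, $f\le Rf\le e^{\alpha l}\sup f$; for the first inequality, take $y=b=a$.

One round can bring the adversary a gain of order $d\ln(l/d)$. We show that the average gain in a long game is only $O(d)$. In such a game, nearly half of the changes of predictions undo earlier changes. These take place in a region known before the sample is drawn, where Lemma 2 applies. The following functions keep track of that region.

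**Definition 2.** For $a\in A$ and $W\subseteq\mathbb X$, let

$$F^{p,q}_{a,W}(b)=\exp\bigl(p\,w((a\oplus b)\cap W)-q\,w((a\oplus b)\setminus W)\bigr).$$

An operator $S$ is *$(p,q,K)$-bounded* if $(SF^{p,q}_{a,W})(a)\le K^d\Phi(w(W))$ for all $a$ and $W$.

**Lemma 4.** *The operator $R$ is $(\beta,\alpha,2e/\gamma)$-bounded.*

**Proof.** Fix $a$, $W$, and $y$. Put $D=a\oplus y$, $V=W\setminus D$, and $\Delta=a\oplus b$. For $f=F^{\beta,\alpha}_{a,W}$, the total exponent in (7) is

$$-\beta w(D)+\alpha w(\Delta\oplus D)+\beta w(\Delta\cap W)-\alpha w(\Delta\setminus W)-\lambda n(\Delta\oplus D,X).$$

In the first four terms, the weight of an object has coefficient $\alpha-\beta<0$ on $D\setminus\Delta$, at most 0 on $D\cap\Delta$, exactly $\alpha+\beta$ on $\Delta\cap V$, and 0 elsewhere. Moreover, $\Delta\cap V\subseteq\Delta\oplus D$. Hence the exponent is at most

$$(\alpha+\beta)w(\Delta\cap V)-\lambda n(\Delta\cap V,X).$$

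Apply Lemma 2 and the inequality $w(V)\le w(W)$. ∎

### 2.4. Doubling the Number of Rounds

The next lemma is the main step of the proof.

**Lemma 5.** *Let $S$ be a sublinear $(p,q,K)$-bounded operator, where $0\le q<p\le1/2$, and let $\eta=(p-q)/4$. Then $S^2$ is $(p-\eta,\ q+\eta,\ 330K^2/\eta^3)$-bounded.*

**Proof.** Put $p'=p-\eta$ and $q'=q+\eta$. Fix $a$ and $W$, and take $\mathcal V$ from Lemma 3.

*Step 1. Reducing the region.* For $c\in A$, put $\Delta=a\oplus c$ and $U=\Delta\cap W$. Choose $V\in\mathcal V$ with $\rho(U,V)\le d$. Since $V\subseteq W$,

$$\begin{aligned}p'w(\Delta\cap W)-q'w(\Delta\setminus W)={}&p\,w(\Delta\cap V)-q'w(\Delta\setminus V)-\eta w(V)\\&+\eta w(V\setminus U)+(p+q)w(U\setminus V).\end{aligned}$$

The last two terms sum to at most $d$. Thus, as functions on $A$,

$$F^{p',q'}_{a,W}\le e^d\sum_{V\in\mathcal V}e^{-\eta w(V)}F^{p,q'}_{a,V}.\tag{8}$$

*Step 2. Inserting an intermediate algorithm.* Fix $V$. For $b,c\in A$, put $\Delta_1=a\oplus b$, $\Delta_2=b\oplus c$, and $V'=V\oplus\Delta_1$. Then

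$$F^{p,q'}_{a,V}(c)\le F^{p,q}_{a,V}(b)\ e^{-\eta w(\Delta_1\setminus V)}\ F^{p,q}_{b,V'}(c).\tag{9}$$

To check this, compare the coefficients of the weight of an object in the logarithms of the two sides. Both are zero outside $\Delta_1\cup\Delta_2$. The other cases are as follows.

| Object lies in | Lies in $V$ | Left side | Right side |
|---|---|---|---|
| $\Delta_1\setminus\Delta_2$ | yes | $p$ | $p$ |
| $\Delta_1\setminus\Delta_2$ | no | $-q-\eta$ | $-q-\eta$ |
| $\Delta_2\setminus\Delta_1$ | yes | $p$ | $p$ |
| $\Delta_2\setminus\Delta_1$ | no | $-q-\eta$ | $-q$ |
| $\Delta_1\cap\Delta_2$ | yes | $0$ | $p-q$ |
| $\Delta_1\cap\Delta_2$ | no | $0$ | $p-q-\eta$ |

*Step 3. Applying the operator twice.* Fix $b$, apply $S$ to both sides of (9) as functions of $c$, and evaluate at $b$. The set $V'$ does not depend on $c$, and $w(V')\le w(V)+w(\Delta_1\setminus V)$. By (1),

$$\begin{aligned}(SF^{p,q'}_{a,V})(b)&\le F^{p,q}_{a,V}(b)\,e^{-\eta w(\Delta_1\setminus V)}K^d\Phi(w(V'))\\&\le(K/\eta)^d\,\Phi(w(V))\,F^{p,q}_{a,V}(b).\end{aligned}$$

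This holds for every $b$. Apply $S$ again, evaluate at $a$, and use (1) with $\eta/2$ in place of $\eta$:

$$(S^2F^{p,q'}_{a,V})(a)\le(K^2/\eta)^d\,\Phi(w(V))^2\le(4K^2/\eta^3)^d\,e^{\eta w(V)}.$$

Together with (8) and sublinearity, this gives

$$(S^2F^{p',q'}_{a,W})(a)\le e^d\,|\mathcal V|\,(4K^2/\eta^3)^d\le(120eK^2/\eta^3)^d\,\Phi(w(W)).$$

It remains to note that $120e<330$. ∎

Let $T$ be the least number of the form $2^j$, $j\ge0$, such that $T\ge\ln(1+l/d)$.

**Lemma 6.** *The inequality $R^T1\le\kappa^T$ holds everywhere on $A$.*

**Proof.** By Lemmas 4 and 5, the operator $R^{2^j}$ is $(p_j,q_j,K_j)$-bounded, where $\alpha\le q_j<p_j\le\beta$ and

$$p_j-q_j=2^{-j}\gamma,\qquad K_0=2e/\gamma,\qquad K_{j+1}=330\cdot8^{j+2}\gamma^{-3}K_j^2.$$

Since $\sum_{i\ge0}2^{-i-1}=1$ and $\sum_{i\ge0}2^{-i-1}(i+2)=3$,

$$2^{-j}\ln K_j\le\ln\frac{2e}\gamma+\sum_{i\ge0}2^{-i-1}\ln\frac{330\cdot8^{i+2}}{\gamma^3}=\ln\frac{2e\cdot330\cdot8^3}{\gamma^4}.$$

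Take $2^j=T$ and $W=\mathbb X$. Then $F^{p_j,q_j}_{a,\mathbb X}\ge1$ and $\Phi(l)\le e^{dT}$. Therefore

$$(R^T1)(a)\le K_j^d\,\Phi(l)\le\bigl(2e^2\cdot330\cdot8^3/\gamma^4\bigr)^{dT}\le(40/\gamma)^{4dT}.\qquad∎$$

### 2.5. Theorem on the Potential

**Theorem 1.** *For every set of algorithms $A$ and parameters (4), there is a function $\Psi:2^{\mathbb X}\to\mathbb R$ with the following properties:*

(i) *$|\Psi(y)-\Psi(z)|\le\beta\rho(y,z)$ for all $y,z$;*

(ii) *$\Psi(gy)=\Psi(y)$ for all $y$ and all $g\in\operatorname{Iso}(A)$;*

(iii) *$-(T+1)\ln\kappa<\Psi(a)\le0$ for $a\in A$;*

(iv) *for every $y\subseteq\mathbb X$,*

$$\mathbf E\sup_{b\in A}\exp\bigl(\alpha\rho(y,b)-\lambda n(y\oplus b,X)+\Psi(y)-\Psi(b)\bigr)\le\kappa.\tag{10}$$

**Proof.** We pass from a bound on a power of $R$ to a bound on $R$ by a standard device, as in the construction of adapted norms [20]. Put

$$f=\sum_{t=0}^{T-1}\kappa^{-t}R^t1,\qquad \Psi(y)=-\inf_{a\in A}\bigl(\ln f(a)+\beta\rho(a,y)\bigr).$$

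Property (i) follows from the triangle inequality. The functions $R^t1$ are nondecreasing in $t$, so Lemma 6 gives $1\le f\le2\kappa^T<\kappa^{T+1}$. Since $-\ln f(a)\le\Psi(a)\le0$, we obtain (iii).

Let $gU=\pi(U)\oplus c$ belong to $\operatorname{Iso}(A)$. It preserves $\rho$, and $n(gy\oplus gb,X)=n(y\oplus b,\pi^{-1}X)$. The sample $\pi^{-1}X$ is distributed as $X$. Substituting $gy$ and $gb$ in (7) shows that $R$ commutes with composition with $g$. Hence all the functions $R^t1$ are invariant, which gives (ii).

By sublinearity and Lemma 6,

$$Rf\le\sum_{t=0}^{T-1}\kappa^{-t}R^{t+1}1=\kappa\bigl(f-1+\kappa^{-T}R^T1\bigr)\le\kappa f.$$

Thus, for all $a$ and $y$,

$$\mathbf E\sup_{b\in A}e^{\alpha\rho(y,b)-\lambda n(y\oplus b,X)}f(b)\le\kappa f(a)e^{\beta\rho(a,y)}.$$

The infimum of the right side over $a$ is $\kappa e^{-\Psi(y)}$. On the left, $f(b)\ge e^{-\Psi(b)}$. This proves (10). ∎

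## 3. ESTIMATES OF THE OVERTRAINING PROBABILITY

For $\sigma\in(0,1]$ and $\delta\in(0,1)$, write

$$r=\frac8{\sigma l}\Bigl(4d\ln\frac{640}{\sigma^2}+\ln\frac1\delta\Bigr).$$

### 3.1. Sets with an Arbitrary Group of Symmetries

**Theorem 2.** *For every set of algorithms $A$ and parameters (4),*

$$\mathbf E\sup_{a\in A}\exp\Bigl(l\bigl(\alpha\nu(a,\mathbb X)-\beta\nu_*(a)-\lambda\nu(a,X)\bigr)\Bigr)\le\Bigl(\frac{40}{\beta-\alpha}\Bigr)^{4d}.\tag{11}$$

*Consequently, with probability at least $1-\delta$, all $a\in A$ satisfy*

$$\nu(a,\mathbb X)\le(1+\sigma)\bigl(\nu_*(a)+2\nu(a,X)\bigr)+r.\tag{12}$$

**Proof.** For $b\in\omega(a)$, Theorem 1 gives

$$\Psi(a)-\Psi(\varnothing)=\Psi(b)-\Psi(\varnothing)\le\beta w(b).$$

Hence $\Psi(a)-\Psi(\varnothing)\le\beta l\nu_*(a)$, and (10) with $y=\varnothing$ gives (11).

Now take $\lambda=\sigma/2$, $\beta=(1-e^{-\lambda})/2$, and $\alpha=\lambda/(2+2\sigma)$. From $\lambda/2-\lambda^2/4\le\beta\le\lambda/2$, we obtain

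$$\frac\beta\alpha\le1+\sigma,\qquad\gamma\ge\frac\lambda2\Bigl(\frac\sigma{1+\sigma}-\frac\lambda2\Bigr)\ge\frac{\sigma^2}{16}.$$

By Markov's inequality, all exponents in (11) are at most $\ln(\kappa/\delta)$ with probability at least $1-\delta$. Divide by $\alpha l$ and use $\alpha\ge\sigma/8$. ∎

### 3.2. Transitive Sets

**Theorem 3.** *Let $A$ be transitive, let $\tau=\inf_{a\in A}\nu(a,\mathbb X)$, and let $\mu$ be any method of empirical risk minimization.*

(a) *With probability at least $1-2\delta$,*

$$\nu(\mu X,\mathbb X)\le(3+7\sigma)\tau+2r.$$

(b) *For every $\varepsilon>0$,*

$$Q_\mu(\varepsilon,A)\le800^{2d}\exp\Bigl(-\frac l8\Bigl(\frac{\varepsilon k}L-6\tau\Bigr)\Bigr).$$

(c) *If $\tau=0$, then, for every $\alpha\in(0,1/2)$ and $\varepsilon>0$,*

$$Q_\mu(\varepsilon,A)\le\Bigl(\frac{80}{1-2\alpha}\Bigr)^{4d}\exp\Bigl(-\alpha\varepsilon\frac{lk}L\Bigr).$$

The factors before the exponentials depend on neither $l$, $L$, nor $|A|$. In the classical estimates, their place is taken by the growth function.

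**Proof.** By transitivity, $\nu_*(a)=\tau$ for all $a$. Since $\mu X$ minimizes the training error, (3) gives, for $t\ge0$,

$$\mathbf E\,e^{t\,n(\mu X,X)}\le\exp\bigl((e^t-1)l\tau\bigr).\tag{13}$$

(a) Take $t=\sigma$ and use $e^\sigma-1\le\sigma+\sigma^2$. With probability at least $1-\delta$,

$$\nu(\mu X,X)\le(1+\sigma)\tau+\frac{\ln(1/\delta)}{\sigma l}.$$

Substitute this in (12). It remains to note that $(1+\sigma)(3+2\sigma)\le3+7\sigma$ and $4\ln(1/\delta)/(\sigma l)\le r$.

(b) Take $\lambda=1$, $\alpha=1/4$, and $\beta=3/10$, so that $\kappa=800^{4d}$. Let $G$ be the exponent in (11) at $a=\mu X$, and put $D=\nu(\mu X,\mathbb X)-\nu(\mu X,X)$. Then

$$lD/4=G+\tfrac3{10}l\tau+\tfrac34n(\mu X,X).$$

The Cauchy–Schwarz inequality, (11), and (13) give

$$\mathbf E\,e^{lD/8}\le\kappa^{1/2}\exp\Bigl(\tfrac12\bigl(\tfrac3{10}+e^{3/4}-1\bigr)l\tau\Bigr)\le800^{2d}e^{3l\tau/4}.$$

Apply Markov's inequality to (2).

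(c) Here $\nu(\mu X,X)=0$ and $\nu_*\equiv0$. By (11) and (2), $Q_\mu(\varepsilon,A)\le\kappa e^{-\alpha\varepsilon lk/L}$. Put $\beta=(1-e^{-\lambda})/2$ and let $\lambda\to\infty$. ∎

### 3.3. Sets without Symmetries

When the group is trivial, the levels of the potential can take the place of orbits.

**Theorem 4.** *Let $A$ be any set of algorithms, and fix parameters (4).*

(a) *There is a partition of $A$ into at most $2+2\ln(1+l/d)$ parts such that, for every $y\subseteq\mathbb X$,*

$$\mathbf E\sup_{a\in A}\exp\Bigl(\alpha\rho(y,a)-\beta\min_{b\sim a}\rho(y,b)-\lambda n(y\oplus a,X)\Bigr)\le\kappa^2.$$

*Here $b\sim a$ means that $b$ and $a$ lie in the same part.*

(b) *There is an algorithm $a_0\in A$ such that*

$$\mathbf E\sup_{a\in A}\exp\bigl(\alpha\rho(a_0,a)-\lambda n(a_0\oplus a,X)\bigr)\le\kappa.$$

**Proof.** (a) Partition $A$ by the value of $\lfloor-\Psi(a)/\ln\kappa\rfloor$. By Theorem 1(iii), there are at most $T+1\le2+2\ln(1+l/d)$ parts. For $b\sim a$,

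$$\Psi(a)-\Psi(y)\le\ln\kappa+\Psi(b)-\Psi(y)\le\ln\kappa+\beta\rho(y,b).$$

Substitute this in (10).

(b) Let $a_0$ maximize $\Psi$ on $A$, and put $y=a_0$ in (10). ∎

With the parameters used to prove (12), each part satisfies Theorem 3(a) with $2d$ in place of $d$, whatever the correct answers are. Assertion (b) says that, for each $l$, every class contains a target for which all consistent algorithms have error $O((d+\ln(1/\delta))/l)$ with probability at least $1-\delta$.

### 3.4. Independent Samples

Let $(\mathcal Z,P)$ be a standard Borel probability space, and let $H=\{h_t\}$ be a class of binary classifiers of VC dimension at most $d$. We assume that $t$ ranges over a standard Borel space and that $(t,z)\mapsto h_t(z)$ is Borel. Let $\Gamma$ be a group of $P$-preserving Borel automorphisms such that $h\circ g\in H$ for all $h\in H$ and $g\in\Gamma$.

Draw $l$ independent labeled examples from any distribution with marginal $P$. Denote the true and empirical risks by $\operatorname{er}$ and $\widehat{\operatorname{er}}$.

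**Theorem 5.** *Outside an event of probability at most $\delta$, all $h\in H$ satisfy*

$$\operatorname{er}(h)\le(1+\sigma)\Bigl(\inf_{g\in\Gamma}\operatorname{er}(h\circ g)+2\,\widehat{\operatorname{er}}(h)\Bigr)+r.$$

*If $\Gamma$ is transitive on $H$, then, outside an event of probability at most $2\delta$, every empirical risk minimizer has risk at most $(3+7\sigma)\inf_{h\in H}\operatorname{er}(h)+2r$.*

**Proof.** Take $\mathbb X=\mathcal Z\times[0,1]$ with the product of $P$ and Lebesgue measure. Let $c$ consist of the pairs $(z,u)$ for which $u$ is less than the conditional probability of label 1 at $z$. The error sets $(h^{-1}(1)\times[0,1])\oplus c$ form a family $A$ of VC dimension at most $d$. Each $g\in\Gamma$ acts on the first coordinate and gives an isometry $U\mapsto g^{-1}(U\oplus c)\oplus c$ of $A$.

Let $X$ be an independent sample, let $w$ be $l$ times the measure, and let all subsets of $\mathbb X$ be Borel. Lemma 2 was proved for independent samples. Its suprema are universally measurable by the assumption on $H$, so its conditioning arguments remain valid. Lemma 3 and inequality (3) also hold unchanged.

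From (7) onward, read $\mathbf E$ as outer expectation. The proofs of Lemmas 4–6 and Theorems 1, 2, and 3(a) use only its monotonicity, positive homogeneity, finite subadditivity, invariance under measure-preserving automorphisms, and Markov's inequality. The comparisons of coefficients become pointwise inequalities under an integral. Hence these proofs apply and give both assertions. ∎

For example, consider all rotations of a Borel subset of a sphere, or all translates of a Borel subset of a torus, under the uniform distribution. If this class has VC dimension $d$, every consistent learner reaches error $\varepsilon$ from $O((d+\ln(1/\delta))/\varepsilon)$ noiseless examples, regardless of the shape of the subset. For hemispheres this recovers the uniform-distribution case of [12].

### 3.5. Disjoint Blocks and Exactness of the Constants

By decreasing $\beta$ if necessary, Theorem 2 bounds the left side of (11) independently of $l$ and $L$ whenever $\alpha<\min\{\beta,(1-e^{-\lambda})/2\}$. This region is exact up to its boundary.

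**Theorem 6.** *The following assertions hold already for transitive sets of VC dimension 1.*

(a) *If $\beta,\lambda>0$ and $\alpha>\min\{\beta,(1-e^{-\lambda})/2\}$, the left side of (11) is unbounded.*

(b) *For $\tau=0$ and $\alpha>1/2$, no estimate $Q_\mu(\varepsilon,A)\le Ce^{-\alpha\varepsilon lk/L}$ with a constant $C$ holds for the pessimistic method.*

(c) *For every $t<3$ and every $C$, there is an instance in which, with probability at least $1/2$, all empirical risk minimizers have error greater than $t\tau+C/l$.*

**Proof.** Fix a positive integer $s$. For $N>s$, let $\mathbb X$ consist of blocks $B_1,\dots,B_N$ of $N$ objects each, and let $l=sN$. Then $w(B_i)=s$. Put $A=\{B_i\oplus y:1\le i\le N\}$. This set has VC dimension 1. The isometries $U\mapsto\pi(U\oplus y)\oplus y$, where $\pi$ permutes the blocks, act transitively on it.

As $N\to\infty$, the numbers of training objects in finitely many disjoint sets with convergent weights tend to independent Poisson variables with the limiting weights as means. In particular, with probability tending to 1, the sample misses some block $B_i$ with $i\ge2$. Denote the corresponding algorithm by $a$. Below, we let first $N\to\infty$ and then $s\to\infty$.

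(a) For $y=\varnothing$, the exponent in (11) at $a$ is $(\alpha-\beta)s$. For $y=B_1$, it is $2\alpha s-\lambda n(B_1,X)$, and the mean of its exponential tends to $\exp\bigl(s(2\alpha-1+e^{-\lambda})\bigr)$. At least one of the two resulting lower bounds is unbounded in $s$.

(b) Take $y=B_1$ and $\varepsilon=2/N$. With probability tending to $e^{-s}$, the block $B_1$ is missed as well. Then $a$ has no training errors and $\nu(a,\bar X)\ge\varepsilon$. Since $\varepsilon lk/L\to2s$, the estimate would imply $e^{-s}\le Ce^{-2\alpha s}$ for all $s$, which is false.

(c) Choose $u\in(0,1/2)$ with $1+u>t(1-u)$, and take $y\subset B_1$ with $|y|=\lfloor uN\rfloor$. The best algorithm $B_1\setminus y$ has weight $l\tau\to(1-u)s$. All other algorithms have weight tending to $(1+u)s$.

The numbers of training errors of $B_1\setminus y$ and $a$ tend to independent Poisson variables with means $(1-u)s$ and $us$. The second is smaller with probability tending to 1 as $s\to\infty$. In that case the best algorithm is not a minimizer. Finally, $(1+u)s-t(1-u)s>C$ for large $s$. ∎

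The order $d/l$ cannot be lowered either. Take $s=1$, and let $A$ consist of all unions of the blocks $B_1,\dots,B_d$, including the empty union. This set is transitive, and $\tau=0$. Each block is missed with probability tending to $1/e$, and a uniformly chosen minimizer is wrong on each missed block with probability $1/2$.

## 4. CONCLUSIONS

For every set of algorithms, the logarithmic part of overtraining is bounded by the increment of a potential that is constant on the orbits of the symmetry group. For transitive sets, this gives logarithm-free estimates for all empirical risk minimizers, with the exact factor 3 under noise and the exact limiting exponent $1/2$ without it. For arbitrary sets, logarithmically many levels of the potential serve as orbits.

These results are upper estimates, unlike the exact formulas of [3, 4], and the constants multiplying $d$ have not been optimized. The symmetries must preserve the distribution of objects, although they need not preserve the correct answers. The potential depends on that distribution and on $l$, but the learning methods in Theorems 3 and 5 do not use it.
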